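# Multi-item lot-sizing with joint set-up costs: the size of tight linear programs without dominance

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large a tight linear program for multi-item lot-sizing with joint set-up costs must be. With $m$ items, $T$ periods and batch capacity $C$, Anily, Tzur and Wolsey obtained size $O(mT^2)$ when the storage costs are nonspeculative and rank the items in the same way in every period. We take integer demands and capacity and at most one batch per period, and call a linear program tight if it gives the optimal value for all nonnegative set-up costs. For fixed $m\ge3$ and $\varepsilon>0$ and all large $C$, we construct nonspeculative instances with $(\log C)^{O(1)}$ periods on which every tight linear program has at least $C^{m-2-\varepsilon}$ inequalities. For storage costs of arbitrary sign and $m\ge2$, the bound is $C^{m-1-\varepsilon}$. These bounds are unconditional, and we give formulations showing that both exponents are exact. Under the Strong Exponential Time Hypothesis they are also the optimal exponents for the running time. When the number of items may grow, a single violated dominance inequality forces size $C^{1-\varepsilon}$ and makes the problem $\mathcal{NP}$-hard.

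**Keywords** Multi-item lot-sizing · Joint set-up cost · Extended formulation · Extension complexity · Knapsack polytope

## 1 Introduction

This paper concerns a lot-sizing problem in which $m$ items share batches of capacity $C$ over $T$ periods. Every batch incurs a set-up cost, and a unit of item $i$ in stock at the end of period $t$ costs $h^i_t$. Anily, Tzur and Wolsey [4] solved the problem by a linear program of size $O(mT^2)$ under two conditions:

(i) *Nonspeculative* costs: $h^i_t\ge0$ for all $i,t$.

(ii) *Dominance*: the items can be numbered so that $h^i_t\ge h^{i+1}_t$ for all $i<m$ and all $t$.

Their experiments show that such reformulations remain strong when the conditions fail, and they point out that any subset of the items may then serve as a surrogate item. One might therefore hope for a tight program of polynomial size whenever $m$ is fixed.

We show that this is impossible, and we determine how the size must grow. Suppose that $m$ is fixed, that the demands and $C$ are integers, and that each period allows one batch. The table gives the smallest exponent $e$ for which size $C^e(T\log C)^{O(1)}$ always suffices for a program that is exact for all nonnegative set-up costs.

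| Conditions imposed | Exponent $e$ | Source |
|---|---|---|
| (i) and (ii) | $0$ | [4] |
| (i) only, $m\ge 2$ | $m-2$ | Theorems 4 and 8 |
| neither, $m\ge 2$ | $m-1$ | Theorems 4 and 8 |

The lower bounds need no complexity assumption, and they allow the program to depend in any way on the demands and the storage costs. For three nonspeculative items they are already exponential in a power of the input length. The upper bounds come from shortest path algorithms, whose exponents are optimal under the Strong Exponential Time Hypothesis (SETH). We also show that, when $m$ may grow, compact tight programs cease to exist once a single inequality in (ii) is allowed to fail.

For one item with constant capacity, Florian and Klein [10] gave a polynomial algorithm and Pochet and Wolsey [15] a compact extended formulation. With time-varying capacities the problem is $\mathcal{NP}$-hard, see Florian et al. [11]. For several items, Anily and Tzur [3] gave a dynamic program that is polynomial for fixed $m$ when the costs do not vary over time, and Even et al. [8] developed dynamic programs under a monotonicity condition like (ii). Levi et al. [13] proved strong $\mathcal{NP}$-hardness under (i) alone, with the number of items part of the input. To our knowledge, the exponents for fixed $m$ without dominance have not been determined before.

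Our main tool is a lower bound for knapsack polytopes that is nearly linear in the right-hand side $b$. For $n$ variables, Pokutta and Van Vyve [16] proved a lower bound of $2^{\Omega(\sqrt n)}$ on the size of extended formulations. Göös et al. [12] raised it to $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [14] recently reached $2^{\Omega(n)}$. In terms of $b$, the last result gives $b^{c}$ for some constant $c>0$. We obtain $b^{1-\varepsilon}$, which almost matches the $O(nb)$ dynamic programming formulation. It is an unconditional counterpart, for linear programs, of the SETH bound for Subset Sum of Abboud et al. [1]. Bringmann et al. [5] give a related tight SETH bound for bin packing with a fixed number of bins.

Section 2 defines the problem and proves the lower bounds. Section 3 gives the matching formulations, and Sect. 4 treats a single violation of dominance. We end with some extensions and open questions.

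## 2 The joint set-up problem: Lower bounds

We use the following notation. Logarithms are binary, and $T\ge2$.

- $d^i_t\in\mathbb Z_+$ is the demand for item $i$ in period $t$, and $d^i_{tl}=\sum_{u=t}^l d^i_u$.
- $C\ge2$ is the integer batch capacity, and $q_t\ge0$ is the set-up cost in period $t$.
- $x^i_t$, $s^i_t$ and $y_t$ are the production, stock and set-up variables.

Problem $FAM$ is

$$\min\ \sum_{i,t}h^i_ts^i_t+\sum_t q_ty_t \tag{1}$$

$$s^i_{t-1}+x^i_t=d^i_t+s^i_t\quad\text{for all } i,t \tag{2}$$

$$\sum_i x^i_t\le Cy_t\quad\text{for all } t \tag{3}$$

$$s_0=0,\quad x,s\ge0,\quad y\in\{0,1\}^T. \tag{4}$$

A solution of (2)–(4) is called a *plan*. We consider only feasible instances, so the total demand is at most $CT$.

Fix $C$, $d$ and $h$. A *tight linear program* is a polyhedron $Q$ with affine maps $c:Q\to\mathbb R$ and $\eta:Q\to\mathbb R^T$ such that
$$\min\{c(\zeta)+q\,\eta(\zeta):\zeta\in Q\}$$
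equals the optimal value of $FAM$ for every $q\ge0$. Its *size* is the number of inequalities defining $Q$. Under (i) and (ii), the program of [4] is tight in this sense.

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities defining a polyhedron of which $P$ is an affine image. It does not increase on passing to a face or to an affine image. A *rectangle* of a matrix is a submatrix whose entries are all positive. The following standard bound is due to Yannakakis [18].

**Observation 1** *Let a matrix record the values of affine functions that are nonnegative on $P$ at points of $P$. Its positive entries can be covered by at most $\mathrm{xc}(P)+1$ rectangles.*

**Observation 2** *Let $\Phi=hs+q^*y-\text{constant}$, where $q^*>0$. Suppose that $\Phi\ge0$ on all plans, and that the set $Y$ of set-up vectors of plans with $\Phi=0$ is nonempty. Then every tight linear program has size at least $\mathrm{xc}(\mathrm{conv}\,Y)$.*

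*Proof* Let $Q^*$ be the optimal face of $Q$ for $q^*$. At $q^*$, the one-sided derivative of the optimal value in a direction $w$ is $\min\{w\,\eta(\zeta):\zeta\in Q^*\}$ for the linear program and $\min\{wy:y\in Y\}$ for $FAM$. The two value functions agree near $q^*$, so these minima agree for every $w$. Hence $\eta(Q^*)=\mathrm{conv}\,Y$. □

### 2.1 Systems of knapsack equations

Let $r,p\ge2$ and $V=\{1,\dots,r\}\times\{1,\dots,p\}$. The point $(i,\alpha)\in V$ has *class* $i$ and *label* $\alpha$. A *transversal* is a set containing exactly one point of each class. For $R\subseteq V$ and a transversal $u$, put
$$M(R,u)=(|R\cap u|-1)^2 .$$

This is a submatrix of the matrix used by Fiorini et al. [9]. We bound its covering number with sunflowers, in the spirit of the monotone circuit bounds of Razborov [17] and Alon and Boppana [2]. A *sunflower* is a family of sets whose pairwise intersections all coincide. Erdős and Rado [7] proved that any family of more than $r!K^r$ distinct $r$-element sets contains a sunflower with $K+1$ members.

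**Lemma 1** *Let $K=\lceil3r^2\ln p\rceil$. At least $(p/(rK))^r$ rectangles are needed to cover the positive entries of $M$.*

*Proof* Suppose that $\rho<(p/(rK))^r$ rectangles suffice. From the column set of each rectangle, repeatedly remove sunflowers with $K+1$ members until at most $r!K^r$ columns are left. Since $\rho\,r!K^r<p^r$, some transversal $u$ is left over in no rectangle. Thus, in every rectangle that contains column $u$, this column belongs to a sunflower of $K+1$ columns.

Form $R$ by including each point of $V\setminus u$ independently with probability $1/r$. Then $M(R,u)=1$. Consider a rectangle containing column $u$, and the $K$ other members $u'$ of its sunflower. The sets $u'\setminus u$ are nonempty and pairwise disjoint. If such a set has $j$ points, then $R$ meets it exactly once with probability
$$\frac jr\Bigl(1-\frac1r\Bigr)^{j-1}\ge\frac1{3r},$$
and in that event $M(R,u')=0$. These $K$ events are independent. The probability that the rectangle contains row $R$ is therefore at most $e^{-K/(3r)}\le p^{-r}$. As $\rho<p^r$, some entry $M(R,u)=1$ lies in no rectangle, a contradiction. □

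For an integer matrix $A=(a_{ij})$ and an integer vector $b$, let $P(A,b)=\mathrm{conv}\{z\in\{0,1\}^n:Az=b\}$.

**Theorem 2** *Fix $k\ge1$ and $\varepsilon>0$. There is a constant $\gamma$ such that, for every sufficiently large $C$, some system of $k$ equations in $n\le(\log C)^\gamma$ variables, with $1\le a_{ij}\le b_i\le C-2$ for all $i,j$, satisfies*
$$\mathrm{xc}(P(A,b))\ge C^{k-\varepsilon}.$$

*Proof* We (a) realize $M$ on a face of a system with $3r+1$ equations, (b) aggregate these into $k$ equations, and (c) choose the parameters.

(a) Introduce a 0-1 variable $z_v$ for each $v\in V$, and a 0-1 variable $z_e$ for each pair $e$ of points in different classes. There are $n\le(rp)^2$ variables. Let $E_i$ be the set of pairs that meet class $i$, and let $\alpha_i(e)$ be the label of the point of $e$ in that class. With $N=r(r+1)/2$, impose
$$\sum_vz_v+\sum_ez_e=N \tag{5}$$
and, for each class $i$,
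$$\sum_\alpha z_{(i,\alpha)}=1,\qquad \sum_{e\in E_i}z_e=r-1,\qquad \sum_{e\in E_i}\alpha_i(e)z_e+(r-1)\sum_\alpha(p-\alpha)z_{(i,\alpha)}=(r-1)p. \tag{6}$$

A solution selects a transversal $u=\{(i,u_i)\}$. It also selects $r-1$ pairs from each $E_i$, and their labels in class $i$ have mean $u_i$. By strict convexity of the square, every solution satisfies
$$\sum_{e\in E_i}\alpha_i(e)^2z_e\ge(r-1)\sum_\alpha\alpha^2z_{(i,\alpha)}, \tag{7}$$
with equality exactly when all these labels equal $u_i$. (Abboud et al. [1] also test many equalities through one average, using average-free sets. Here passing to a face does that work.)

Let $F$ be the face of the convex hull of the solutions on which (7) is an equality for all $i$. At a solution in $F$, every selected pair lies in $u$, and by (5) all $\binom r2$ pairs in $u$ are selected. Conversely, each transversal $u$ gives such a solution $z^u$. For $R\subseteq V$, the affine function
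$$1-\sum_{v\in R}z_v+2\sum_{e\subseteq R}z_e$$
takes the value $(|R\cap u|-1)^2$ at $z^u$, and so it is nonnegative on $F$. Observation 1 and Lemma 1 give
$$\mathrm{xc}(F)+1\ge(p/(rK))^r. \tag{8}$$

(b) Take $r=kg$, and divide the classes into $k$ groups of $g$ classes. For each group, form one equation by treating its $3g$ equations (6) as the digits of a number in mixed radix. The three equations of a class receive the radices $r^2$, $r^2$ and $r^3p$. Equation (5) supplies the leading digit, whose place value is $W=(r^7p)^g$. Call the resulting system $Az=b$.

All coefficients and right-hand sides in (6) are nonnegative and smaller than the corresponding radix. Since $3\le N<r^2$,
$$W\le a_{ij}<2W\le b_i<(N+1)W\le r^2W .$$
A 0-1 solution of $Az=b$ thus has at most $N$ ones. The coefficients in the three equations (6) are at most $1$, $1$ and $rp$ respectively, so each left-hand side is then smaller than its radix. No carries occur, and $Az=b$ has the same 0-1 solutions as (5)–(6). In particular, $F$ is a face of $P(A,b)$.

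(c) Fix an integer $c>4$ with $k(c-4)/(c+7)>k-\varepsilon$, and put $p=r^c$. Let $g$ be the largest integer for which $r^2W=r^{(c+7)g+2}\le C-2$. As $C\to\infty$,
$$\log C=(1+o(1))(c+7)\,g\log r .$$
For large $C$ we have $K\le r^3$, so (8) gives
$$\mathrm{xc}(P(A,b))+1\ge r^{(c-4)kg}=C^{\,k(c-4)/(c+7)-o(1)}.$$
Finally, $r\le\log C$ for large $C$, and so $n\le(\log C)^{2c+2}$. □

When $k=1$, the polytope $P(A,b)$ is a face of the knapsack polytope $\mathrm{conv}\{z\in\{0,1\}^n:Az\le b\}$. This gives the bound $b^{1-\varepsilon}$ mentioned in the introduction.

### 2.2 From equations to lot-sizing

We now represent $k$ equations with $k+1$ items, or with $k+2$ items if the costs must be nonspeculative.

**Lemma 3** *Let $Az=b$ be an integer system of $k$ equations in $n$ variables, with $1\le a_{ij}\le C-2$ and $0\le b_i\le\sum_ja_{ij}$. One can construct in polynomial time two instances of $FAM$ with capacity $C$ and $T=2kn$:*

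(a) *one with $k+1$ items and storage costs in $\{-2,\dots,3\}$, which satisfy dominance if $k=1$;*

(b) *one with $k+2$ items and storage costs in $\{1,\dots,6\}$.*

*Each has positive set-up costs, and its objective minus a computable constant is a function $\Phi$ that is nonnegative on all plans. A coordinate projection maps the set-up vectors of the plans with $\Phi=0$ onto $\{z\in\{0,1\}^n:Az=b\}$.*

*Proof* (a) Divide the horizon into $n$ blocks of $2k$ periods. Let $t(i,j)=2k(j-1)+2i-1$ be the $i$-th odd period of block $j$. For $1\le i\le k$, item $i$ has demand $b_i$ in period $T$ and no other demand.

The remaining item is a *control item*, with variables $\hat x_t,\hat s_t$ and demands $\delta_t$. For odd $t$, let $\delta_t=0$ if $t$ begins a block and $\delta_t=1$ otherwise. For $t=t(i,j)$, let $\delta_{t+1}=C-a_{ij}-\delta_t$. Put $\delta_{T+1}=0$. Then $\delta_t>0$ in every period that does not begin a block, and
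$$\delta_t+\delta_{t+1}=C-a_{ij}\ \text{ for } t=t(i,j),\qquad \delta_t+\delta_{t+1}\le C\ \text{ for even } t. \tag{9}$$
Each $\delta_t$ is at most $C$ and the total demand is at most $knC$, so the instance is feasible.

Every plan satisfies the inequalities

$$\hat s_{t-1}-\delta_t(1-y_t)\ge0\quad\text{for all } t \tag{10}$$

$$\hat s_{t-1}-\delta_t(1-y_t)-\delta_{t+1}(1-y_t-y_{t+1})\ge0\quad\text{for } t,t+1\text{ in the same block} \tag{11}$$

$$x^i_t\ge0\quad\text{for } i\le k,\ t\notin\{t(i,1),\dots,t(i,n)\} \tag{12}$$

$$Cy_t-\hat x_t-\sum_{i\le k}x^i_t\ge0\quad\text{for odd } t \tag{13}$$

$$2\hat s_T+\sum_{i\le k}s^i_T\ge0. \tag{14}$$

For (11), note that if $y_t=y_{t+1}=0$ the entering stock must cover both demands, and otherwise (11) follows from (10). Let $\Phi$ be the sum of all the left-hand sides in (10)–(14).

Suppose that $\Phi=0$, so that all of these inequalities are equalities. Subtracting (11) from (10) gives $y_t+y_{t+1}=1$ within each block. Hence there is $z\in\{0,1\}^n$ such that $y_t=z_j$ in the odd periods of block $j$ and $y_t=1-z_j$ in its even periods. From (2), (10) and (14),
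$$\hat x_t=\delta_ty_t+\delta_{t+1}(1-y_{t+1})=(\delta_t+\delta_{t+1})y_t ,$$
where $\delta_{t+1}=0$ if $t$ ends a block. By (9), (12) and (13), the production of item $i$ is $a_{ij}z_j$ in period $t(i,j)$ and zero in the other periods. There is no final stock, so $Az=b$. Conversely, for any 0-1 solution of $Az=b$, these formulas define a plan with $\Phi=0$. Its capacity constraints hold by (9).

Now eliminate the production variables from $\Phi$ using (2), and take the coefficients of $s$ and $y$ as the costs. The set-up costs are positive, by (13) for odd $t$ and by (10) for even $t$. The storage costs are as follows.

| | $t$ odd | $t$ even, $t<T$ | $t=T$ |
|---|---|---|---|
| control item | $0$ or $1$ | $3$ | $2$ |
| item $i\le k$ | $-2$ or $-1$ | $1$ or $2$ | $2$ |

The control item dominates every other item, which completes (a).

(b) Add a *filler item* whose only demand is $\sum_{i,j}a_{ij}-\sum_ib_i$ in period $T$. The total demand becomes exactly $knC$. Let $X_t$ and $S_t$ be the total production and stock of all $k+2$ items, and put
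$$\Psi=\sum_t t\,(Cy_t-X_t)+(T+1)S_T .$$
This is nonnegative on all plans. By (2),
$$\Psi=C\sum_t t\,y_t+\sum_tS_t-\text{constant}.$$
Replace $\Phi$ by $\Phi+3\Psi$. The old storage costs increase by 3, the filler has storage cost 3, and the set-up costs remain positive.

A plan on which $\Phi+3\Psi$ vanishes restricts to a plan of (a) with $\Phi=0$. Conversely, such a plan of (a) has $kn$ batches, so its idle capacity equals the demand for the filler. Using this capacity for the filler gives $\Psi=0$. □

We can now state the principal result.

**Theorem 4** *Fix $m$ and $\varepsilon>0$. There is a constant $\gamma$ such that the following hold for every sufficiently large $C$, with $m$ items and $T\le(\log C)^\gamma$ periods.*

(a) *If $m\ge2$, there are demands and storage costs $h^i_t\in\{-2,\dots,3\}$ for which every tight linear program has size at least $C^{m-1-\varepsilon}$. For $m=2$ the costs satisfy dominance.*

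(b) *If $m\ge3$, there are demands and storage costs $h^i_t\in\{1,\dots,6\}$ for which every tight linear program has size at least $C^{m-2-\varepsilon}$.*

*Proof* Apply Lemma 3 to the system of Theorem 2, with $k=m-1$ in (a) and $k=m-2$ in (b). This system has 0-1 solutions, so $b_i\le\sum_j a_{ij}$. The polytope $P(A,b)$ is a projection of $\mathrm{conv}\,Y$, and Observation 2 applies. □

Lemma 3 also bounds the running time of any algorithm. Abboud et al. [1] proved that, under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $n$ numbers and target $B$ cannot be solved in time $O(B^{1-\varepsilon}2^{\delta n})$.

**Corollary 5** *Assume SETH and fix $0<\varepsilon<1$. For fixed $m\ge2$, $FAM$ cannot be solved in time $C^{m-1-\varepsilon}2^{o(T)}$ times a polynomial in the input length. For fixed $m\ge3$ and nonspeculative costs, the same holds with $C^{m-2-\varepsilon}$.*

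*Proof* Let $k=m-1$ or $k=m-2$, respectively. Consider a Subset Sum instance with numbers $w_1,\dots,w_n\le B$. Let $w_{ij}$ and $B_i$, $1\le i\le k$, be the digits of $w_j$ and $B$ in base $\beta=\lfloor B^{1/k}\rfloor+1$, least significant first.

Enumerate a cardinality $\nu$ and carries $c_1,\dots,c_{k-1}$, all in $\{0,\dots,n\}$, and put $c_0=c_k=0$. Define
$$a_{ij}=(n+1)w_{ij}+1,\qquad b_i=(n+1)(B_i+\beta c_i-c_{i-1})+\nu .$$
Reducing modulo $n+1$ shows that a 0-1 solution of $Az=b$ has $\nu$ ones. The equations then say that the selected numbers add up to $B$ with the given carries. So the Subset Sum instance is solvable if and only if one of these $(n+1)^k$ systems is.

Discard the systems that violate $0\le b_i\le\sum_ja_{ij}$, and apply Lemma 3 to the others with $C=(n+1)\beta+2$. An algorithm as in the statement would solve Subset Sum in time $B^{1-\varepsilon/k}(\log B)^{O(1)}2^{o(n)}$, contradicting [1]. □

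## 3 The joint set-up problem: Matching formulations

In this section $m\ge2$ is fixed, and constant factors may depend on it. A dynamic program over all stock vectors has about $C^m$ states per period, apart from factors polynomial in $T$. Nonspeculative costs reduce this to $C^{m-1}$. To save one more factor $C$, we record the stock vector only when some item runs out.

Write $x^0_t=Cy_t-\sum_{i=1}^m x^i_t$ for the idle capacity. For fixed $y$, the plans are flows in a network with a supply node for each period $t$, a demand node $(i,t)$ for each item and period, and a node $0$ that absorbs the surplus. The arcs are

- $t\to(i,t)$ with flow $x^i_t$, and $t\to0$ with flow $x^0_t$;
- $(i,t)\to(i,t+1)$ with flow $s^i_t$ for $t<T$, and $(i,T)\to0$ with flow $s^i_T$.

Call a plan *basic* if it is a vertex of this flow polytope for its own $y$. A basic plan is integral, and its arcs with positive flow form a forest. Every plan is a convex combination of basic plans.

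A time $t\in\{0,\dots,T\}$ is a *checkpoint* of a plan if $t=T$ or $s^i_t=0$ for some item $i$. If $t_0<t_1$ are consecutive checkpoints, then for each item $i$ the nodes $(i,t_0+1),\dots,(i,t_1)$ are joined by a path of positive flow.

**Lemma 6** *From $C$ and $d$ one can list sets $\Sigma_t,\Sigma'_t\subseteq\{0,\dots,CT\}^m$, $1\le t\le T$, with*
$$|\Sigma_t|\le m(T+1)^2(CT+1)^{m-1},\qquad|\Sigma'_t|\le m(T+1)^2(CT+1)^{m-2},$$
*such that*

(a) *every basic plan has $s_t\in\Sigma_t$ at each checkpoint $t\ge1$;*

(b) *if $h\ge0$, some optimal basic plan has $s_t\in\Sigma'_t$ at each checkpoint $t\ge1$.*

*Proof* (a) Let $\Sigma_t$ consist of the vectors $\sigma$ such that $C$ divides $\sigma^i+d^i_{t_0+1,t}$ for some $i$ and some $0\le t_0\le t$. Given $i$ and $t_0$, there are at most $T+1$ choices for $\sigma^i$, which gives the size bound.

If $s^i_t=0$, take $t_0=t$. The only other case is that $t=T$ and all final stocks are positive. Let $t_0$ be the preceding checkpoint, with $s^i_{t_0}=0$. The paths of all the items on $(t_0,T]$ are joined to node $0$, so a period in $(t_0,T]$ with two positive outgoing arcs would close a cycle. Hence $x^i_u\in\{0,C\}$ for $u>t_0$, and $C$ divides $s^i_T+d^i_{t_0+1,T}$.

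(b) Let $\Sigma'_t$ consist of the vectors that have a zero coordinate, and whose coordinate sum is at most $CT$ and is congruent modulo $C$ to $\sum_id^i_{t+1,l}$ for some $t\le l\le T$. There are at most $(T+1)^2$ possible sums, which gives the size bound.

Fix an optimal $y$. Among the optimal flows for $y$, choose a vertex that minimizes the sum of all stocks. Its final stock is zero, since otherwise part of the last production of some item could be cancelled. No stock enters a period with idle capacity, since otherwise part of the preceding production of some item could be postponed. Either change would reduce the stocks without increasing the cost.

Given $t$, let $l\ge t$ be the first time at which the total stock is zero. Periods $t+1,\dots,l$ have no idle capacity, so
$$\sum_is^i_t=\sum_id^i_{t+1,l}-C\sum_{u=t+1}^ly_u .$$
Thus $s_t\in\Sigma'_t$ at every checkpoint. □

Joining all compatible pairs of states by arcs could square their number. The next lemma avoids this with the dyadic decomposition familiar from range searching.

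**Lemma 7** *Let $\Gamma_0=\{0\}$, and let $\Gamma_1,\dots,\Gamma_T\subseteq\{0,\dots,CT\}^m$ have at most $\Lambda\ge1$ elements each. In $\Lambda(T\log C)^{O(m^2)}$ operations one can build an acyclic network, with a vector attached to each arc, such that*

(a) *the vectors on any source-sink path sum to the $(x,y)$ of a plan;*

(b) *every basic plan with $s_t\in\Gamma_t$ at each checkpoint arises in this way.*

*Proof* We first describe a plan between two checkpoints. We then reduce its feasibility to a bounded number of comparisons, and finally build the network.

*Step 1.* Consider a sequence of sets $I_t\subseteq\{0,\dots,m\}$, $t_0<t\le t_1$. Call period $t$ *mixed* if $|I_t|\ge2$. Let $E=\{(i,t):t\text{ mixed},\ i\in I_t\}$, viewed as the edge set of a bipartite graph between $\{0,\dots,m\}$ and the mixed periods. The sequence is a *word* if this graph is a forest. A word with $\nu$ mixed periods has $2\nu\le|E|\le\nu+m$, so $\nu\le m$ and $|E|\le2m$.

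Between consecutive checkpoints of a basic plan, the sets $I_t=\{i:x^i_t>0\}$ form a word. Indeed, contracting the path of each item leaves the support of the flow acyclic.

A word prescribes $y_t=1$ exactly when $I_t\ne\emptyset$. It prescribes $x^i_t=C$ if $I_t=\{i\}$, and $x^i_t=0$ if $i\notin I_t$. The amounts $\xi_{it}=x^i_t$, $(i,t)\in E$, remain to be chosen. For $i\ge1$ put
$$e^i_l=C\,\bigl|\{t\in(t_0,l]:I_t=\{i\}\}\bigr|-d^i_{t_0+1,l}.$$
The word and $\xi$ lead feasibly from stock $\sigma$ at time $t_0$ to stock $\tau$ at time $t_1$ if and only if

$$\sum_i\xi_{it}=C\quad(t\text{ mixed}),\qquad \sum_t\xi_{it}=\tau^i-\sigma^i-e^i_{t_1}\quad(1\le i\le m), \tag{15}$$

$$\xi\ge0,\qquad\sigma^i+\sum_{t\le l}\xi_{it}+e^i_l\ge0\quad(1\le i\le m,\ t_0<l\le t_1). \tag{16}$$

*Step 2.* The sum in (16) depends on $l$ only through the number of mixed periods in $(t_0,l]$. Let $\mu^i_\nu$ be the minimum of $e^i_l$ over those $l\in(t_0,t_1]$ for which this number is $\nu$, with $\mu^i_\nu=\infty$ if there are none. Define the *type* of the word to be
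$$\theta=\bigl(t_0,\,t_1,\,E,\,(e^i_{t_1})_i,\,(\mu^i_\nu)_{i,\nu}\bigr).$$
Then (15)–(16) reduce to $O(m^2)$ constraints that depend only on the type. Given $t_0$, each $e^i_{t_1}$ and each $\mu^i_\nu$ has at most $(T+1)^2$ possible values. There are therefore $T^{O(m^2)}$ types.

Equations (15) prescribe the sum of $\xi$ at every node of the forest except node $0$. Root each tree, taking $0$ as the root of the tree that contains it. Working upwards from the leaves, the equations at the non-root nodes determine
$$\xi=f_\theta(\sigma)+f'_\theta(\tau),$$
where $f_\theta$ and $f'_\theta$ are affine maps. Each $\xi_{it}$ is a signed sum of right-hand sides of (15).

Substitute this expression in all of (15)–(16), and write each equation as two inequalities. The feasibility condition becomes
$$\ell_\theta(\sigma)\le\ell'_\theta(\tau), \tag{17}$$
where each side is a vector of $O(m^2)$ integers of absolute value $O(CT)$.

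Choose $L=O(\log CT)$ so that $2^L$ exceeds the difference of any two of these integers. For an integer $a$, let
$$U(a)=\{2^j\lceil a/2^j\rceil:0\le j\le L\},\qquad U'(a)=\{2^j\lfloor a/2^j\rfloor:0\le j\le L\}.$$
We claim that, if $|a-a'|<2^L$, then $a\le a'$ if and only if $U(a)\cap U'(a')\ne\emptyset$. A common element $w$ satisfies $a\le w\le a'$. Conversely, if $a\le a'$, take the largest $j\le L$ for which $[a,a']$ contains a multiple of $2^j$. This multiple is unique, so it belongs to both sets.

Extend $U$ and $U'$ to vectors by taking Cartesian products. Then (17) holds exactly when $U(\ell_\theta(\sigma))$ and $U'(\ell'_\theta(\tau))$ have a common element. Each of these sets has at most $(L+1)^{O(m^2)}$ elements.

*Step 3.* When a set $I$ is appended to a word, the type of the word and $I$ determine whether the result is a word, and if so what its type is. The types, including those of the empty words, are thus the nodes of an acyclic network $G$ of size $T^{O(m^2)}$. The words of type $\theta$ correspond to the paths from the empty word at $t_0$ to $\theta$. To an arc of $G$ that appends $I_t$, attach the prescribed value of $y_t$ and, if $I_t=\{i\}$ with $i\ge1$, the production $x^i_t=C$.

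The final network has a node $(t,\sigma)$ for each $t$ and each $\sigma\in\Gamma_t$. Consider each type $\theta$ with $t_0<t_1$, and each vector $w$ that lies in $U(\ell_\theta(\sigma))$ for some $\sigma\in\Gamma_{t_0}$. For this pair add a separate copy of $G$, together with

- an arc from $(t_0,\sigma)$ to the empty word at $t_0$ in the copy whenever $w\in U(\ell_\theta(\sigma))$, carrying $f_\theta(\sigma)$;
- an arc from $\theta$ in the copy to $(t_1,\tau)$ whenever $w\in U'(\ell'_\theta(\tau))$, carrying $f'_\theta(\tau)$.

These two vectors are placed in the coordinates $x^i_t$ with $(i,t)\in E$ and $i\ge1$. The source is $(0,0)$, and all the nodes $(T,\tau)$ are joined to the sink. The network is acyclic, because time advances in each passage through a copy.

A passage from $(t_0,\sigma)$ to $(t_1,\tau)$ selects a word of type $\theta$ and certifies (17). Its vectors therefore sum to a feasible production schedule leading from $\sigma$ to $\tau$. Concatenating passages proves (a). For (b), cut the basic plan at its checkpoints. Each piece satisfies (15)–(16), hence (17), and so it is obtained from a passage through some copy.

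There are $\Lambda T^{O(m^2)}(L+1)^{O(m^2)}$ copies and connecting arcs in total. They can be found by listing and sorting the sets $U$ and $U'$, which gives the stated bound. □

We pass from the network to a linear program in the usual way, see Eppen and Martin [6].

**Theorem 8** *Fix $m\ge2$.*

(a) *The convex hull of the plans has an extended formulation with $C^{m-1}(T\log C)^{O(m^2)}$ variables and constraints.*

(b) *There is a formulation with $C^{m-2}(T\log C)^{O(m^2)}$ variables and constraints, depending only on $C$ and $d$, that is tight for every $h\ge0$.*

*In each case an optimal plan can be found within the same number of arithmetic operations.*

*Proof* Apply Lemma 7 with $\Gamma_t=\Sigma_t$ in (a) and $\Gamma_t=\Sigma'_t$ in (b). Take the polytope of unit source-sink flows. Let $(x,y)$ be the flow-weighted sum of the arc vectors, and define $s$ by (2). The vertices of the flow polytope are paths, so its image lies in the convex hull of the plans. By Lemma 6, the image contains every basic plan in (a), and an optimal plan in (b). An optimal plan is obtained from a shortest path. □

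Theorems 4 and 8 together give the exponents in the table of Sect. 1.

## 4 A single violation of dominance

The instances of Sect. 2 have few items, but their storage costs change in almost every period. When the number of items may grow, it is enough to change one entry of a time-invariant cost matrix.

**Theorem 9** *Consider the instances of $FAM$ with $n+1\ge3$ items and storage costs*
$$h^j_t=1/j\quad(j\le n,\ \text{all } t),\qquad h^{n+1}_1=1,\qquad h^{n+1}_t=0\quad(t\ge2).$$
*They satisfy (i), and every inequality in (ii) except $h^n_1\ge h^{n+1}_1$. The problem is $\mathcal{NP}$-hard on these instances. Moreover, for every $\varepsilon>0$ and all sufficiently large $C$, one of them has $(\log C)^{O(1)}$ items and periods and has no tight linear program of size less than $C^{1-\varepsilon}$.*

*Proof* Consider an equation $\sum_{j=1}^na_jz_j=C$ with $1\le a_j\le C$. Let $T=2n+1$. Item $j\le n$ has demand $a_j$ in period $j+1$, and item $n+1$ has demand $(n+1)C-\sum_ja_j$ in period $T$. There is no other demand, and the instance is feasible. Define
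$$\Phi=hs-Cy_1+\frac1{2n}\Bigl(C-\sum_ja_j(1-y_{j+1})\Bigr)+3C\Bigl(\sum_ty_t-n-1\Bigr).$$
The coefficients of $y$ are positive, and we take them as the set-up costs.

The total demand is $(n+1)C$, so every plan has at least $n+1$ batches. If it has more, then $\Phi\ge-C-C/2+3C>0$.

Suppose that it has exactly $n+1$. Then all batches are full and there is no final stock. A unit of any item made in period 1 incurs a total storage cost of exactly 1, so these units contribute $Cy_1$ to $hs$. Let $Z$ be the total amount, over $j\le n$, of item $j$ made in periods $2,\dots,j$. Each such unit incurs a storage cost of at least $1/n$. Therefore $hs-Cy_1\ge Z/n$.

Put $z_j=1-y_{j+1}$. If $z_j=1$, then all of item $j$ is made in periods $1,\dots,j$. Hence $\sum_ja_jz_j\le C+Z$, and
$$\Phi\ge\frac Zn+\frac1{2n}\Bigl(C-\sum_ja_jz_j\Bigr)\ge\frac Z{2n}\ge0 .$$
If $\Phi=0$, then $Z=0$ and $\sum_ja_jz_j=C$.

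Conversely, let $z$ be a 0-1 solution of the equation. Make the items with $z_j=1$ in period 1. Make each other item $j\le n$ in period $j+1$, and fill that batch with item $n+1$. Make full batches of item $n+1$ in $\sum_jz_j$ of the last $n$ periods. This plan has $n+1$ batches and $\Phi=0$.

Thus Subset Sum reduces to these instances, and the set-up vectors with $\Phi=0$ project onto its solutions. For the size bound, take the equation of Theorem 2 with $k=1$. Add a variable with coefficient $C-b$, and change the right-hand side to $C$. The face on which the new variable equals 1 is a copy of $P(A,b)$, so Observation 2 gives the result. □

## 5 Further remarks and observations

The model of [4] allows up to $v_t$ batches in period $t$. Theorem 4 holds for any finite bounds $v_t\ge1$, since (10)–(11) remain valid for integer $y$ and their equality still forces $y_t+y_{t+1}=1$. Theorem 8 holds with $T$ replaced by $\sum_tv_t$. To see this, split period $t$ into $v_t$ periods, and assign its demands and storage costs to the last of them.

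Using all $2^m-1$ subsets of items as surrogates gives a formulation of size $O(2^mT^2)$, which by Theorem 4 cannot always be tight for three nonspeculative items. Even with two items, where Theorem 8 gives polynomial size, its integrality gap is unbounded. Take $T=3$ and
$$d^1=(0,0,C),\quad d^2=(0,C-1,1),\quad h^1=(1,0,0),\quad h^2=q=(0,1,0).$$
If $y_2=0$, then $s^1_1+s^2_2=s^1_2+s^2_2\ge1$. So every plan costs at least 1. The point
$$y=(1,1/C,1),\qquad s^1=(0,1,0),\qquad s^2=(C-1,0,0)$$
is feasible for the linear relaxation of (2)–(4) and costs $1/C$.

For a surrogate with stocks $S$ and demands $D$, the formulation of [4] describes the convex hull of the points with $S\ge0$ and binary $y$ that satisfy $S_{t-1}+C\sum_{u=t}^ly_u\ge D_{tl}$ for all $t\le l$. The stocks of each single item above satisfy these constraints with both $y=(1,0,1)$ and $y=(1,1,1)$. For the two items together, the point is the combination, with weights $1-1/C$ and $1/C$, of the feasible pairs $(S,y)=((C,1,0),(1,0,1))$ and $((0,1,0),(1,1,1))$. No surrogate cuts it off.

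Two questions remain open. The first is the exact exponent of $C$ when dominance holds but the costs may be speculative. Theorems 4 and 8 show that it is 1 for two items, but we have not determined it for more. The second is whether semidefinite programs can achieve smaller exponents, since Lemma 1 bounds only linear formulations.
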